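# ONE START, ONE HORIZON: WHEN LOCAL TESTS IDENTIFY A DEPLOYMENT RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-step tests of a frozen update rule leave a polytope of compatible Markov kernels. A recent continuation criterion decides whether these kernels agree on risk from every initial state at every horizon up to $H$. A deployment has one initial law and one horizon, and its risk can be identified even when that criterion fails. We characterize identification of this single risk, under arbitrary structural zeros, for every $H\ge 8N^4$, where $N$ is the number of states. The characterization holds at all horizons when no unresolved direction that affects the risk feeds back on itself. It is decidable in deterministic time polynomial in the input length and $H$. The main step shows that, under feedback, cancellation at one long horizon forces cancellation along a whole arithmetic progression. The threshold must grow at least cubically. At short horizons, the problem contains identity testing for homogeneous multilinear depth-three circuits.

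## 1 INTRODUCTION

Consider an agent that begins with a clean memory, compacts it $H$ times, and then answers a query. An evaluator knows selected one-step output moments at every memory state and knows that some transitions are impossible. The evaluator wants one number, the probability of a wrong answer at step $H$. Uncertainty about other starting memories, or about step $H-1$, need not affect that number.

Anonymous (2026, Theorem 2) characterize when such a test identifies the risks from *all* initial states at *all* horizons through $H$. Their fixed-law version (Theorem 5) assumes a strictly positive kernel and still concerns all horizons through $H$. They observe that necessity for a fixed law can fail under structural zeros.

We take up three questions. When does identification first fail from a given start? What decides identification at a prescribed later horizon? How long must that horizon be for the answer to apply?

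The first answer is an elementary formula that contains both earlier criteria (Proposition 1). It does not settle later horizons. A frozen kernel reuses each unknown probability at every step, so the effects of that probability can cancel.

The second answer is our main result, a necessary and sufficient condition for one law and one horizon (Theorem 2). We group the unresolved row directions into blocks and assign each block a period. At long horizons, a cancellation involving feedback must persist on a residue class determined by these periods. It suffices to inspect interactions among at most six directions per block, which leads to a deterministic polynomial-time test.

The third answer is that the required horizon is polynomial in the number of states. We prove a quartic upper bound and a cubic lower bound (Proposition 4). We also give a complexity obstacle to an efficient criterion at all short horizons (Proposition 5).

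All results concern exact moments and exact identification.

## 2 Related work

The closest result is the supported criterion of Anonymous (2026), whose model we adopt. Its sufficient direction comes from value-directed compression and value equivalence (Poupart & Boutilier, 2002; Grimm et al., 2020). Grimm et al. (2021) show that $k$-step value equivalence passes to multiples of $k$ for function classes closed under Bellman updates. We assume no closure and start from agreement of one scalar. Baier et al. (2021) ask whether some parameter value makes a linear system reach a target, whereas identification asks about all parameter values. Robust dynamic programming (Iyengar, 2005) lets the kernel vary with time and therefore misses frozen cancellations.

Several tools are borrowed. Graphs of transfer functions between rank-one parameters appear in structural control (Corfmat & Morse, 1976). The Wronskian argument in Appendix B is that of Voloch (1985) and Brownawell & Masser (1986). Fuchs & Pethő (2005) use the Brownawell–Masser inequality to bound zeros of recurrences over function fields. Expressing vanishing moments through inverse branches of a rational function is standard (Pakovich, 2009). We adapt these arguments to obtain a bound depending only on $N$, with no nondegeneracy hypothesis.

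Generic diagonal shifts go back to Hartfiel & Loewy (1984), and the link between irreducible matrices and irreducible determinantal polynomials is known (Al Ahmadieh, 2023). Our six-direction lemma is a rank-concentration statement in the sense of Agrawal et al. (2013). Its closest relative is the theorem of Aravind et al. (2026) that principal minors of order at most four determine the others under a genericity condition. Our lemma concerns the span of resolvent coefficients over a subfield. The algorithm uses the determinant equality test of Chatterjee et al. (2024) and the basis propagation of Raz & Shpilka (2005).

## 3 Model and unresolved directions

Let $\mathcal E$ have $N\ge2$ states. Fix an initial law $\mu$ and a loss $L:\mathcal E\to[0,1]$. A test supplies a feature matrix $F$ containing the column $\mathbf 1$, exact moments $M$, and allowed supports $S_e$. The compatible class, assumed nonempty, is

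$$\mathcal C=\{P\ge0:\ P\mathbf 1=\mathbf 1,\ PF=M,\ P(e,y)=0\text{ for }y\notin S_e\}.$$

Horizon $H$ is **identified** if $R_H(P)=\mu P^HL$ is constant on $\mathcal C$.

Delete from each $S_e$ the transitions that vanish throughout $\mathcal C$. A *reference kernel* is any $K\in\mathcal C$ that is positive on the remaining supports. It need not be the true kernel. Row $e$ can move in the space

$$\mathcal T_e=\{r\in\mathbb R^{\mathcal E}:\ r=0\text{ outside }S_e,\ r^\top F=0\}.$$

Choose a basis of each $\mathcal T_e$ and call the basis vectors *directions*. Direction $i$ has vector $r_i$ and belongs to row $e(i)$. With $\mathbf 1_e$ the indicator of $e$, put

$$P(x)=K+\sum_i x_i\mathbf 1_{e(i)}r_i^\top .$$

Every compatible kernel has this form, and every small real $x$ gives a compatible kernel. Thus $H$ is identified exactly when the polynomial $\mu P(x)^HL$ is constant.

## 4 Which horizons does a test identify?

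### 4.1 The first failure has a simple formula

Let $d(e)$ be the least $t$ with $(\mu K^t)(e)>0$. Let $j(e)$ be the least $j$ with $(K^jL)|_{S_e}\notin\operatorname{col}(F|_{S_e})$. Either may be infinite.

**Proposition 1** (First unidentified horizon). *For every initial law and every support pattern, the first unidentified horizon is $H_1=\min_e\{d(e)+j(e)+1\}$. If $H_1=\infty$, every horizon is identified.*

*Proof.* For compatible $P$,

$$R_h(P)-R_h(K)=\sum_{t<h}\mu P^t(P-K)K^{h-1-t}L.$$

Row $e$ contributes only if $t\ge d(e)$ and $h-1-t\ge j(e)$, so the sum vanishes for $h<H_1$. At $h=H_1$, perturb only a minimizing row $e$, by a small $r\in\mathcal T_e$ with $r^\top K^{j(e)}L\ne0$. Only the term $t=d(e)$ remains. It is nonzero because the supports are unchanged. □

Applying this to every point mass gives Theorem 2 of Anonymous (2026). Under full support, $j(e)$ does not depend on $e$, which gives the criterion in their Theorem 5.

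### 4.2 Identification can return after it fails

Take five states with known moves $s\to e$ and $v\to u\to o$, where $o$ is absorbing. State $e$ moves to $u$ with unknown probability $\theta$ and to $v$ otherwise. Start uniformly on $\{s,e\}$ and let $L=\mathbf 1_u$. Then

$$R_1=\theta/2,\qquad R_2=1/2,\qquad R_3=(1-\theta)/2.$$

The continuation criterion fails immediately at a reachable row, yet horizon two is identified. If $\theta$ could change between steps, the two-step risk would range over all of $[0,1]$. Neither reachability nor a time-varying bound therefore decides the question.

### 4.3 Identification at a single horizon

Let $Z=(I-zK)^{-1}=\sum_{h\ge0}z^hK^h$, and define the rational functions

$$a_i=\mu Z\mathbf 1_{e(i)},\qquad W_{ij}=z\,r_i^\top Z\mathbf 1_{e(j)},\qquad b_i=z\,r_i^\top ZL. \tag{1}$$

They record visits to row $e(i)$, the effect of direction $i$ on visits to row $e(j)$, and its effect on the loss.

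**Blocks and periods.** Draw an edge $i\to j$ when $W_{ij}\neq0$. A *block* is a strongly connected component of this graph. It has *feedback* if it contains a cycle, possibly a loop. It is *relevant* if it meets a walk, possibly of length zero, from some $i$ with $a_i\ne0$ to some $j$ with $b_j\ne0$.

Write $X=\operatorname{diag}(x)$, and use a subscript $B$ for restriction to a block. Put

$$Q_B=\det(I-W_BX_B).$$

The *period* $p_B$ of a feedback block is the largest $p$ for which $Q_B$ depends on $z$ only through $z^p$. For other blocks set $p_B=0$. Appendix A shows that these notions do not depend on $K$ and that $p_B\le N$.

**Interactions.** For a nonempty set $J$ of directions, define

$$g_J=\sum_{(i_1,\dots,i_k)\text{ an ordering of }J}a_{i_1}W_{i_1i_2}\cdots W_{i_{k-1}i_k}b_{i_k},\qquad p(J)=\gcd\{p_B:B\cap J\neq\varnothing\}.$$

Call $J$ *short* if it has at most six directions in each block. Congruence modulo zero means equality, and $[z^h]$ denotes the coefficient of $z^h$.

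**Regular references.** Call $K$ *regular* if two conditions hold for all distinct indices in a common block:

- $W_{ij}\ne0$.
- If $W_{ij}W_{jk}W_{ki}=W_{ik}W_{kj}W_{ji}$, the same identity holds with any $P(x)$ in place of $K$.

Almost every reference kernel is regular, so this places no restriction on the test.

**Theorem 2** (Identification for one law and one horizon). *Let the features, supports, loss, and initial law be arbitrary. Let $K$ be regular and $H\ge8N^4$. Horizon $H$ is identified if and only if*

$$[z^h]\,g_J=0\quad\text{for every short }J\neq\varnothing\text{ and every }h\ge0\text{ with }h\equiv H\pmod{p(J)}. \tag{2}$$

*If no feedback block is relevant, the equivalence holds for every $H\ge1$ and every reference kernel. In both cases, for rational $F,M,\mu,L$, identification is decidable in deterministic time polynomial in the input length and $H$.*

The proof has two main steps. First, a feedback direction moves some eigenvalues of the kernel. At a long horizon, the contributions of moving eigenvalues can cancel only within classes related by roots of unity, and such cancellation repeats periodically (Appendix B). Second, along a residue class, interactions of order at most six in each block generate all the others (Appendix C). Appendix D completes the proof.

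In Section 4.2 there is one direction, no feedback, and $g_J=z(1-z^2)/2$. Condition (2) correctly excludes only horizons one and three. Feedback makes the pattern more rigid.

**Corollary 3** (Long horizons under feedback).

1. *If $B$ is a relevant feedback block, some residue class modulo $p_B$ contains no identified horizon $H\ge8N^4$. In particular, if $p_B=1$, no horizon $H\ge8N^4$ is identified.*
2. *Suppose every relevant block has feedback, and let $\ell$ be the least common multiple of their periods. If one horizon $H\ge8N^4$ is identified, then so is every horizon congruent to $H$ modulo $\ell$, including the earlier ones.*

## 5 What changes at short horizons

### 5.1 The threshold is at least cubic

Powers of a primitive nonnegative matrix become positive after quadratically many steps (Wielandt, 1950). Identification also depends on signed cancellation, which can last longer.

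**Proposition 4** (A cubic exceptional horizon). *For every $N\ge5$, there is an $N$-state instance with a relevant feedback block of period one in which $H=(N-1)(N-2)(N-4)$ is identified.*

Condition (2) fails at every horizon in this instance. The best threshold in Theorem 2 therefore lies between orders $N^3$ and $N^4$.

### 5.2 Short horizons contain an identity-testing problem

A homogeneous multilinear depth-three circuit is an expression $\Psi=\sum_{k=1}^s\prod_{l=1}^D\ell_{kl}$ in rational linear forms, where the forms in each product use disjoint variables. To our knowledge, no deterministic polynomial-time test for $\Psi\equiv0$ is known when $s$ is unbounded.

**Proposition 5** (Short-horizon reduction). *Deciding whether $\Psi\equiv0$ reduces in polynomial time to deciding whether one horizon $H\le N$ is identified from one initial state.*

Both constructions are in Appendix E.

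## 6 Discussion

A failed continuation test at a reachable row shows that some horizon is unidentified. Theorem 2 decides whether the deployment's own horizon is among them, without positivity or mixing assumptions.

Three limits remain. With relevant feedback and $H<8N^4$, we prove only that (2) is sufficient. We do not close the factor-$N$ gap in the threshold. Finally, the algorithm is polynomial in the number of states, which is exponential in the number of memory records, and it does not estimate the width of an unidentified risk interval.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. In *STOC*, 2013.

A. Al Ahmadieh. The fiber of the principal minor map. arXiv:2309.00806, 2023.

Anonymous. Local tests, long horizons: What memory-compaction tests identify. Submission to ICLR 2027, 2026.

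A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.

C. Baier et al. The orbit problem for parametric linear dynamical systems. In *CONCUR*, 2021.

W. D. Brownawell and D. W. Masser. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.*, 100:427–434, 1986.

A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj. Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961, 2024. Also in *STOC*, 2025.

J. P. Corfmat and A. S. Morse. Structurally controllable and structurally canonic systems. *IEEE Trans. Automatic Control*, 21:129–131, 1976.

C. Fuchs and A. Pethő. Effective bounds for the zeros of linear recurrences in function fields. *J. Théor. Nombres Bordeaux*, 17:749–766, 2005.

C. Grimm, A. Barreto, S. Singh, and D. Silver. The value equivalence principle for model-based reinforcement learning. In *NeurIPS*, 2020.

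C. Grimm, A. Barreto, G. Farquhar, D. Silver, and S. Singh. Proper value equivalence. In *NeurIPS*, 2021.

D. J. Hartfiel and R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.*, 58:147–167, 1984.

G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30:257–280, 2005.

F. Pakovich. On rational functions orthogonal to all powers of a given rational function on a curve. arXiv:0910.2105, 2009.

P. Poupart and C. Boutilier. Value-directed compression of POMDPs. In *NeurIPS*, 2002.

R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, 14:1–19, 2005.

J. F. Voloch. Diagonal equations over function fields. *Bol. Soc. Brasil. Mat.*, 16:29–39, 1985.

H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.*, 52:642–648, 1950.

## A Walk expansions and feedback determinants

The degree of a rational function is the larger of its numerator and denominator degrees in lowest terms. The period of a nonconstant $m\in\mathbb C(z)$ is the largest $p$ with $m\in\mathbb C(z^p)$. The scalings $z\mapsto\zeta z$ that fix $m$ are exactly those with $\zeta^p=1$, and $p\le\deg m$.

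Let $\Pi_{H,p}$ retain the terms $z^h$ with $h\equiv H\pmod p$. For $p\ge1$, this map is $\mathbb C(z^p)$-linear and

$$\Pi_{H,p}f=\frac1p\sum_{\zeta^p=1}\zeta^{-H}f(\zeta z).$$

If $f$ is finite at zero and $h_0=H\bmod p$, then

$$\Pi_{H,p}f=z^{h_0}\tilde f(z^p)\quad\text{with}\quad\deg\tilde f\le\deg f. \tag{3}$$

To see the degree bound, multiply numerator and denominator by the $p-1$ other rotations of the denominator. Both then have degree at most $p\deg f$, and the denominator is a polynomial in $z^p$.

Put $G(z,x)=\mu(I-zP(x))^{-1}L$, so that $[z^h]G=R_h(P(x))$. For complex $x$, write $a(x),W(x),b(x)$ for (1) with $P(x)$ in place of $K$. Treat $a$ as a row vector. The Woodbury identity gives

$$G(z,x)=G(z,0)+aX(I-WX)^{-1}b, \tag{4}$$

$$a(x)=a(I-XW)^{-1},\qquad W(x)=(I-WX)^{-1}W,\qquad b(x)=(I-WX)^{-1}b.$$

With $\partial_l=\partial/\partial x_l$, it follows that

$$\partial_lG=a_l(x)b_l(x),\qquad \partial_lW_{ij}(x)=W_{il}(x)W_{lj}(x). \tag{5}$$

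A walk between two vertices of a block stays in that block, so $W(x)_B=(I-W_BX_B)^{-1}W_B$. For distinct $i,j,k\in B$, put $w_{ijk}=W_{ij}(x)W_{jk}(x)W_{ki}(x)$. Jacobi's formula and (5) give

$$
\begin{aligned}
-\partial_i\log Q_B&=W_{ii}(x),\\
-\partial_i\partial_j\log Q_B&=W_{ij}(x)W_{ji}(x),\\
-\partial_i\partial_j\partial_k\log Q_B&=w_{ijk}+w_{ikj}.
\end{aligned}\tag{6}
$$

**Lemma 6.**

*(a) $W_{ij}(x)\not\equiv0$ exactly when there is a walk of positive length from $i$ to $j$. A block $B$ is relevant exactly when $G$ depends on $x_B$.*

*(b) If $B$ has feedback, then $Q_B$ is irreducible in $\mathbb C(z)[x_B]$ and has degree one in each $x_i$, $i\in B$. For each such $i$ and all $x$ outside a proper algebraic set, $W_{ii}(x)$ is nonzero and has period $p_B\le N$.*

*Proof.* (a) Expand $W_{ij}(x)$ over walks, each carrying the monomial of its interior vertices. In a shortest walk, the position of an interior vertex is the least positive length of a walk from $i$ to that vertex. Its monomial therefore determines the walk and cannot cancel. The same argument applies to $a_i(x)$ and $b_i(x)$, and (5) gives the claim about relevance.

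(b) The determinant has degree at most one in each variable. By (a) and the first identity in (6), each variable occurs. In a nontrivial factorization the factors would use disjoint variables. Some mixed second derivative of $\log Q_B$ would then vanish, contrary to (a) and (6).

Consequently $-\partial_iQ_B/Q_B$ is a reduced fraction in $x$, and its denominator has constant term one. A scaling of $z$ thus fixes $W_{ii}(x)$ identically in $x$ exactly when it fixes $Q_B$. For each fixed $x$, the function $W_{ii}(x)$ vanishes at $z=0$ and has degree at most $N$. If it is nonzero, only roots of unity of order at most $N$ can fix it. Each of these finitely many roots either fixes $Q_B$ or fixes $W_{ii}(x)$ only on a proper algebraic set. □

The lemma describes blocks, relevance, and periods without reference to the base point. It also shows that regularity excludes only a proper algebraic set of reference kernels.

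## B One long horizon determines a residue class

**Lemma 7** (Persistence of cancellation). *Let $c,m\in\mathbb C(z)$ be finite at zero, with $m\neq0$, $m(0)=0$, $\deg c\le2N$, and $\deg m\le N$. Let $p$ be the period of $m$. If $H\ge8N^4$ and $[z^H](cm^k)=0$ for every $k\ge0$, then $\Pi_{H,p}c=0$.*

*Proof.* Suppose otherwise. Replace $c$ by the function $\tilde c$ of (3), write $m$ as a function of $z^p$, and rename $z^p$ as $z$. Now $c\ne0$, $\deg c\le2N$, and $m$ has period one and degree $n\le N/p$. With $\kappa=\lfloor H/p\rfloor+1$, we have

$$\operatorname{Res}_{z=0}\,cm^kz^{-\kappa}dz=0\quad(k\ge0),\qquad \kappa>8N^4/p\ge8Nn^3 .$$

We derive the contradiction $\kappa\le8Nn^3$.

**A relation among inverse branches.** Let $t$ be an indeterminate and let $z_1,\dots,z_n$ be the distinct roots of $m(z)=t$. Apply the residue theorem to

$$\frac{c(z)z^{-\kappa}\,dz}{t-m(z)}.$$

The residue at zero vanishes by hypothesis. There is no pole at infinity, since $\kappa\ge2N+2$.

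A finite pole $\alpha$ of $c$ of order $k$ contributes a polynomial of degree at most $k$ in $1/(t-m(\alpha))$, or in $t$ if $m(\alpha)=\infty$. This follows by expanding $1/(t-m)$ in powers of $m-m(\alpha)$ or of $1/m$. Hence

$$\sum_{j=1}^nf(z_j)=\Theta(t),\qquad f=\varphi z^{-\kappa},\qquad \varphi=c/m', \tag{7}$$

where $\Theta\in\mathbb C(t)$, $\deg\Theta\le2N$, and $\deg\varphi\le4N$.

**Heights.** The Galois group $\Gamma$ of $\mathbb C(t,z_1,\dots,z_n)$ over $\mathbb C(t)$ is transitive on the roots. For each $\tau\in\mathbb P^1(\mathbb C)$, fix an embedding of this field into Puiseux series in $t-\tau$, or in $1/t$ when $\tau=\infty$.

Call a pair $(\tau,g)$, with $g\in\Gamma$, a *place*, and give it weight $1/|\Gamma|$. At this place let $v(u)$ be the order of the series of $gu$. Write $\int$ for the weighted sum over places. Taking the norm to $\mathbb C(t)$ shows that $\int v(u)=0$ for $u\ne0$. Define

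$$\operatorname{ht}(u)=\int\max\{0,-v(u)\}.$$

Then $\operatorname{ht}(uu')\le\operatorname{ht}(u)+\operatorname{ht}(u')$ and $\operatorname{ht}(u^k)=|k|\operatorname{ht}(u)$. On $\mathbb C(t)$, height equals degree. We need two further facts.

First, a point $\alpha\in m^{-1}(\tau)$ with ramification index $\epsilon_\alpha$ is the limit of $\epsilon_\alpha$ branches. On each of them, a nonzero $\psi\in\mathbb C(z)$ has order $\operatorname{ord}_\alpha(\psi)/\epsilon_\alpha$. The places at which a given $z_j$ tends to $\alpha$ have total weight $\epsilon_\alpha/n$. Therefore

$$\operatorname{ht}(\psi(z_j))=\deg(\psi)/n .$$

Second, a nonconstant $u$ of degree $\delta$ over $\mathbb C(t)$ has height at least $1/\delta$. Indeed, some coefficient of its monic minimal polynomial has a pole at some $\tau$. There the negative orders of the $\delta$ conjugates sum to at most $-1$.

For $i\ne j$, the ratio $z_i/z_j$ is nonconstant, because a constant ratio would give a nontrivial scaling that fixes $m$. Its degree over $\mathbb C(t)$ is at most $n^2$. Hence

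$$\operatorname{ht}(z_i/z_j)\ge1/n^2. \tag{8}$$

**A Wronskian bound.** Call $u$ *singular* at a place with finite $\tau$ unless its expansion is an ordinary power series with nonzero constant term.

The function $f(z_j)$ can be singular only where $z_j$ tends to $0$, to $\infty$, to a zero or pole of $c$, or to a ramification point of $m$. At most $4N+2$ of these points are unramified. By Riemann–Hurwitz, the indices of the ramified points sum to at most $2(2n-2)$. The singular places of $f(z_j)$ therefore have total weight at most $8N/n$. If $\Theta\neq0$, its singular places have total weight at most $4N$.

By (7), the list $f(z_1),\dots,f(z_n),\Theta$, with $\Theta$ omitted if zero, is linearly dependent over $\mathbb C$. Choose a minimal dependent sublist $u_1,\dots,u_s$. Its members are nonzero, so $s\ge2$. The Wronskians in $t$ of its $(s-1)$-element sublists are nonzero constant multiples of one function $\Omega\ne0$.

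At a given place, omit a member of least order and factor each remaining $u_l$ out of its column. The resulting entries are $u_l^{(k)}/u_l$ with $0\le k\le s-2$. They have order at least $-(s-2)$ if $u_l$ is singular. Otherwise, and at every place over infinity, they have nonnegative order. If $\beta$ counts the singular members at the place, with $\beta=0$ over infinity, then

$$v(\Omega)\ge\sum_lv(u_l)-\min_lv(u_l)-(s-2)\beta .$$

Summing over places gives, for all $i,j$,

$$\operatorname{ht}(u_i/u_j)\le-\int\min_lv(u_l)\le(s-2)\int\beta. \tag{9}$$

**Conclusion.** If the sublist contains $\Theta$, apply (9) to $f(z_j)/\Theta$ for a member $f(z_j)$. This gives

$$\frac{\kappa-4N}{n}-2N\le12N(n-1),$$

so $\kappa\le4N+2Nn+12Nn(n-1)\le8Nn^3$.

Otherwise $2\le s\le n$. Apply (8) and (9) to two members $f(z_i),f(z_j)$ to obtain

$$\frac{\kappa}{n^2}-\frac{8N}{n}\le8N(n-2).$$

Again $\kappa\le8Nn^3$. □

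## C Six directions per block suffice

Put $Y_B=X_B(I-W_BX_B)^{-1}$ and $x^J=\prod_{i\in J}x_i$. Since

$$Q_BY_B=\det(X_B)\operatorname{adj}(X_B^{-1}-W_B),$$

the entries of $Q_BY_B$ have degree at most one in each variable. They vanish at $x_B=0$.

**Lemma 8** (Bounded interaction order). *Let $K$ be regular, let $B$ have feedback, and let $p$ divide $p_B$. Every Taylor coefficient of $Y_B$ in $x_B$ is a $\mathbb C(z^p)$-linear combination of the matrices $[x^J]Y_B$ with $J\subseteq B$ and $1\le|J|\le6$.*

*Proof.* Let $\sigma$ send $z$ to $e^{2\pi\mathrm i/p}z$ and fix $x$. Every $\mathbb C(z^p)$-linear functional on matrices over $\mathbb C(z)$ has the form $Y\mapsto\sum_{k=0}^{p-1}\sigma^k\operatorname{tr}(CY)$. Take one that annihilates the listed matrices, and put

$$\Phi(x)=\sum_{k=0}^{p-1}\sigma^k\operatorname{tr}(CY_B(x)).$$

We must show that $\Phi=0$. Suppose not.

Since $\sigma$ fixes $Q_B$, the product $Q_B\Phi$ is a polynomial with no constant term and degree at most one in each variable. Choose an inclusion-minimal $J$ whose monomial occurs in it, and set the variables outside $J$ to zero. Then

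$$\Phi=\gamma x^J/Q_B,\qquad\gamma\neq0. \tag{10}$$

Thus $[x^J]\Phi\ne0$, which forces $|J|\ge7$.

**Reduction to four directions.** By (6), $\sigma$ fixes each $W_{ii}(x)$ and each $W_{ij}(x)W_{ji}(x)$. It also fixes the sum and product of $w_{ijk}$ and $w_{ikj}$, so it either fixes these two functions or exchanges them.

Fix $o\in J$. Color a pair $\{i,j\}\subset J\setminus\{o\}$ according to whether $\sigma$ fixes $w_{oij}$. Every two-coloring of the pairs of six points has a monochromatic triangle. Let $U$ consist of $o$ and such a triangle.

Let $x^\circ$ have indeterminate coordinates on $J\setminus U$ and zeros elsewhere. Let $V$ be the $U\times U$ submatrix of $W(x^\circ)$. Its off-diagonal entries are nonzero by regularity. Conjugating by the diagonal matrix with entry $1$ at $o$ and $V_{oi}$ at $i\ne o$ leaves the diagonal unchanged and gives, for distinct $i,j\neq o$,

$$\tilde V_{oi}=1,\qquad \tilde V_{io}=V_{oi}V_{io},\qquad \tilde V_{ij}=\frac{V_{oi}V_{ij}V_{jo}}{V_{oj}V_{jo}}. \tag{11}$$

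By the choice of $U$, it follows that $\sigma V$ is diagonally similar to $V$ or to $V^\top$. The same then holds for every $\sigma^kV$.

Write $X_B=X^\circ+X'$, with $X'$ supported on $U$. Direct multiplication gives

$$Y_B(x)-Y_B(x^\circ)=(I-X^\circ W_B)^{-1}\,X'(I-W(x^\circ)_BX')^{-1}\,(I-W_BX^\circ)^{-1}.$$

The middle factor is $Y_V=X_U(I-VX_U)^{-1}$, padded with zeros. Diagonally conjugating or transposing $V$ does the same to $Y_V$. Also $\Phi(x^\circ)=0$ by (10). Therefore

$$\Phi=\operatorname{tr}(C'Y_V)$$

for a matrix $C'$ independent of $x_U$. By (10), the coefficient of $x^A$ in this series vanishes for $A\subsetneq U$ and is nonzero for $A=U$. We show that this is impossible.

**The four-direction calculation.** Label $U=\{1,2,3,4\}$ and put $\xi_{ij}=C'_{ij}/V_{ij}$ for $i\ne j$. For a directed cycle $\omega$, let $V(\omega)$ be the product of its entries in $V$, let $\xi(\omega)$ be the sum of its entries in $\xi$, and let $\bar\omega$ be its reverse. For $|A|\ge2$, expansion over walks gives

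$$[x^A]\operatorname{tr}(C'Y_V)=\sum_{\omega\text{ with vertex set }A}V(\omega)\xi(\omega).$$

The vanishing pair coefficients give $\xi_{ji}=-\xi_{ij}$. A longer cycle and its reverse thus contribute $(V(\omega)-V(\bar\omega))\xi(\omega)$. Call $\omega$ *balanced* if $V(\omega)=V(\bar\omega)$. The vanishing triple coefficients say that each triangle is balanced or has $\xi(\omega)=0$.

Suppose three triangles have $\xi(\omega)=0$. They share a vertex, so $\xi$ is a gradient, meaning $\xi_{ij}=y_i-y_j$ for some $y$. Then $\xi$ sums to zero on every cycle, and the coefficient of $x^U$ vanishes.

Otherwise two triangles are balanced, say $123$ and $124$. Diagonal similarity over an extension field preserves cycle products and can make row and column $1$ equal. Balance then makes $V$ symmetric except possibly at the pair $34$. If $V_{34}=V_{43}$, all cycles are balanced and the coefficient again vanishes.

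If $V_{34}\ne V_{43}$, triangles $134$ and $234$ are unbalanced, so $\xi$ sums to zero on them. Subtract a gradient to make $\xi_{13}=\xi_{23}=\xi_{34}=0$. Then $\xi_{14}=\xi_{24}=0$ too. The coefficient of $x^U$ is $\xi_{12}\Delta$, where

$$\Delta=V_{12}(V_{34}-V_{43})(V_{23}V_{14}-V_{24}V_{13}).$$

Expanding with (5) shows that $\Delta$ also equals $\partial_4(w_{123}-w_{132})$ at $x^\circ$. Each term of that derivative is a four-cycle product, so the diagonal similarity has not changed it.

Triangle $123$ is balanced identically in $x^\circ$, and hence at $K$. Regularity gives $w_{123}\equiv w_{132}$. Thus $\Delta=0$, a contradiction. □

## D Proof of the single-horizon criterion

### D.1 Necessity and sufficiency

Order the blocks topologically. For a nonempty family $\mathcal B=\{B_1<\dots<B_k\}$, put

$$G_{\mathcal B}=a_{B_1}Y_{B_1}W_{B_1B_2}Y_{B_2}\cdots Y_{B_k}b_{B_k},\qquad p(\mathcal B)=\gcd_{B\in\mathcal B}p_B. \tag{12}$$

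By (4), $G-G(z,0)=\sum_{\mathcal B}G_{\mathcal B}$ and $[x^J]G=g_J$. Each monomial of $G_{\mathcal B}$ involves exactly the blocks in $\mathcal B$. Different families therefore share no monomials, and $H$ is identified exactly when $[z^H]G_{\mathcal B}=0$ for every $\mathcal B$.

We claim that, for $H\ge8N^4$, this is equivalent to

$$\Pi_{H,p(\mathcal B)}G_{\mathcal B}=0\quad\text{for every }\mathcal B. \tag{13}$$

Sufficiency is immediate at every $H$. For necessity, assume that $H$ is identified. Families with $p(\mathcal B)=0$ need no further argument.

**One feedback block.** Let $B\in\mathcal B$ have feedback and take $i\in B$. Apply (4) with base point $P(x)$. Increasing $x_i$ by $s$ changes $G$ by

$$\frac{sc}{1-sm},\qquad c=a_i(x)b_i(x)=\partial_iG,\qquad m=W_{ii}(x).$$

Thus $[z^H](cm^k)=0$ for all $k\ge0$. Cramer's rule gives $\deg c\le2N$ and $\deg m\le N$.

Lemmas 6(b) and 7 give $\Pi_{H,p_B}\partial_iG=0$ outside a proper algebraic set of $x$. Each coefficient in $z$ is polynomial in $x$, so the identity holds everywhere. Hence $\Pi_{H,p_B}G$ is independent of $x_B$, and $\Pi_{H,p_B}G_{\mathcal B}=0$.

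**Passing to the greatest common divisor.** Suppose $\Pi_{H,q}G_{\mathcal B}=0$ with $q\ge1$. Let $B\in\mathcal B$ have feedback, and put $q'=\gcd(q,p_B)$. Regard

$$\sum_{\zeta^q=1}\zeta^{-H}G_{\mathcal B}(\zeta z,x)=0$$

as an identity in $x_B$ over the field generated by $z$ and the other variables. The terms with $\zeta^{q'}=1$ sum to $A/Q_B$, where $A$ has degree at most one in each variable and vanishes at $x_B=0$.

Every other term has denominator $Q_B(\zeta z,x_B)\ne Q_B(z,x_B)$. These two polynomials are irreducible with constant term one, so they are coprime. It follows that $Q_B$ divides $A$. Since $Q_B$ has degree one in every variable of $B$, the quotient is independent of $x_B$. Evaluating at $x_B=0$ shows that it is zero.

Thus $\Pi_{H,q'}G_{\mathcal B}=0$. Repeating this for each feedback block proves (13).

**Reduction to short sets.** Taking coefficients in (13) gives (2). Conversely, suppose $p=p(\mathcal B)\ge1$. Apply Lemma 8 to each feedback factor in (12). Every other factor $Y_B$ is a single variable. Each Taylor coefficient of $G_{\mathcal B}$ is therefore a $\mathbb C(z^p)$-linear combination of the $g_J$ for short $J$ meeting exactly the blocks of $\mathcal B$. Linearity of $\Pi_{H,p}$ shows that (2) implies (13). If $p(\mathcal B)=0$, then $G_{\mathcal B}$ is a single term $g_Jx^J$, and the implication is immediate.

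If no feedback block is relevant, $G_{\mathcal B}=0$ whenever $\mathcal B$ contains a feedback block. Only the case $p(\mathcal B)=0$ remains, and it uses neither regularity nor a bound on $H$. This proves the equivalences in Theorem 2. □

*Proof of Corollary 3.* If $B$ is relevant, Lemma 6(a) gives $[z^h]G_{\mathcal B}\ne0$ for some $h$ and some $\mathcal B\ni B$. Since $p(\mathcal B)$ divides $p_B$, condition (13) fails whenever $H\equiv h\pmod{p_B}$. For the second claim, $p(\mathcal B)$ divides $\ell$ whenever $G_{\mathcal B}\ne0$. Condition (13) then depends only on $H$ modulo $\ell$, and it is sufficient at every horizon. □

### D.2 A deterministic algorithm

Linear programming and Gaussian elimination give the effective supports, a rational reference kernel, the directions, and the functions (1).

Call $\det(A_0+\sum_ix_iA_i)$ a *rank-one determinant* if $\operatorname{rank}A_i\le1$ for all $i\ge1$. We use the following result over $\mathbb Q$.

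> **Chatterjee et al. (2024, Theorem 1.3).** Equality of two rank-one determinants, given by their matrices, is decidable in deterministic polynomial time.

**Comparing products.** This also decides equality of two products of three rank-one determinants. First test the factors for zero. If none is zero, find a common nonroot by fixing variables one at a time, and translate it to the origin. Each factor becomes a constant times $\det(I-AX)$ for a rational matrix $A$.

Split these determinants along the strongly connected components of $A$. The irreducibility argument in Lemma 6 applies to any matrix, so each resulting factor is irreducible or equals one. All have constant term one. By unique factorization, it remains to compare the constants and match the factors with the quoted test.

**Finding a regular reference.** Define

$$D_{ij}=\det(I-zP(x))\,W_{ij}(x)=-\det\begin{pmatrix}I-zP(x)&\mathbf 1_{e(j)}\\ z r_i^\top&0\end{pmatrix}.$$

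For fixed rational $z$, this is a rank-one determinant. List all $D_{ij}$ and all $D_{ij}D_{jk}D_{ki}-D_{ik}D_{kj}D_{ji}$ with indices in a common block. They have degree at most $3N$ in $z$ and at most three in each $x_l$. After any partial substitution for $x$, each can be tested for zero using $3N+1$ values of $z$.

Fix the $x_l$ successively, keeping every nonzero listed polynomial nonzero. Each polynomial excludes at most three values at a step, so polynomially many candidates suffice. Take the candidates small enough to preserve positivity on the supports. The resulting kernel is regular and has polynomial bit length. Use it as $K$.

**Finding the periods.** In a feedback block, let $q$ be the largest integer such that all diagonal entries, two-cycle products, and triangle products of $W_B$ lie in $\mathbb Q(z^q)$. Normalization (11) turns $W_B$ into a matrix $\tilde W(z^q)$, so $q$ divides $p_B$.

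As in Appendix C, the square of any scaling that fixes $Q_B$ fixes all these products. Thus $p_B$ divides $2q$. We have $p_B=2q$ exactly when

$$\det(I-\tilde W(w)X_B)=\det(I-\tilde W(-w)X_B).$$

The quoted test decides this using polynomially many rational values of $w$ away from the poles.

**Checking the interactions.** There are at most $N(N-1)$ directions, so $\deg g_J\le(|J|+1)N<N^3$. By (3), for $1\le p\le N$, a nonzero $\Pi_{H,p}g_J$ has a nonzero coefficient below $z^{N^4}$. In both cases of Theorem 2, it therefore suffices to work modulo $z^{H+1}$.

Put $y_J=[x^J]\,aX(I-WX)^{-1}$, so that $g_J=y_Jb$. Process the blocks in topological order. For each $p\in\{0,\dots,N\}$, keep a rational basis for the span of the truncated $y_J$, where $J$ is short, nonempty, contained in the processed blocks, and has $p(J)=p$.

Let $J'$ be a nonempty subset of the next block $B$, with $|J'|\le6$. After padding $Y_B$ with zeros,

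$$y_{J'}=a\,[x^{J'}]Y_B,\qquad y_{J\cup J'}=y_JW\,[x^{J'}]Y_B .$$

The new labels are $p_B$ and $\gcd(p(J),p_B)$. These updates are linear, so they need only be applied to basis vectors. Retain the old vectors as well, and select new bases from the resulting lists.

There are polynomially many sets $J'$, and each basis has at most $N^2(H+1)$ members. Every stored vector is an actual truncated $y_J$, so its bit length is polynomial in $H$ and the input length. Finally, multiply the basis vectors by $b$ and check (2). This completes the proof of Theorem 2. □

## E Short-horizon constructions

*Proof of Proposition 4.* We use two cycles of consecutive lengths, as in Wielandt's extremal example. Put $d=N-2$ and take states $e,s_1,\dots,s_d,o$, with $o$ absorbing. Start at $e$.

State $e$ moves to $s_1$ with unknown probability $\theta$ and otherwise to $o$. The chain moves deterministically from $s_1$ through $s_{d-1}$, then to $e$ or $s_d$ with probability $1/2$ each. State $s_d$ moves to $e$. With these supports, the features $\mathbf 1,\mathbf 1_e$ leave only $\theta$ unknown.

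Give $s_i$ loss $1/2+\lambda_i$ for $1\le i<d$, and give all other states loss $1/2$. With $\Lambda=\sum_i\lambda_iz^i$ and $\nu=(z^d+z^{d+1})/2$,

$$R_H=\tfrac12+\sum_{k\ge0}\theta^{k+1}[z^H](\Lambda\nu^k).$$

A term can be nonzero only if $kd+1\le H\le k(d+1)+d-1$. For $H=(d-2)d(d+1)$, this means

$$(d-2)d\le k<(d-2)(d+1).$$

Identification therefore imposes $d-2$ homogeneous linear equations on $d-1$ unknowns. Choose a nonzero solution with all $|\lambda_i|\le1/2$.

The single direction is relevant because $\Lambda\neq0$. At a reference value $\theta_0$, its loop weight is $\nu/(1-\theta_0\nu)$, which has period one. □

*Proof of Proposition 5.* Let $\Psi$ have variables $x_1,\dots,x_n$, and introduce states $0,\dots,n+1$, called ports. For each $k$, define a matrix $A_k$ on the ports:

- $A_k(0,j)$ is the coefficient of $x_j$ in $\ell_{k1}$.
- If $x_i$ occurs in $\ell_{kl}$ with $l<D$, then $A_k(i,j)$ is the coefficient of $x_j$ in $\ell_{k,l+1}$.
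- If $x_i$ occurs in $\ell_{kD}$, then $A_k(i,n+1)=1$.

All other entries are zero. Introduce one more variable $x_0$. With edge weights $x_iA_k(i,j)$, the walks of length $D+1$ from $0$ to $n+1$ have total weight $x_0\prod_l\ell_{kl}$.

Interpolate a polynomial matrix $A(z)$ of degree below $s$ with $A(-k)=A_k$. Let $\beta(z)=\lambda\prod_{k=1}^s(z+k)$, with $\lambda$ large enough that each $\beta\pm A_{ij}$ has positive coefficients. Put

$$E=(D+1)s,\qquad T=E+1,\qquad H=(D+1)T+E.$$

Start at port $0$. Port $i\le n$ moves to new states $i^\pm$ with probabilities $(1\pm x_i)/2$. From $i^\pm$, with probability $\varepsilon[z^l](\beta\pm A_{ij})$, enter a deterministic path that reaches port $j$ exactly $T+l$ steps after the visit to port $i$. Choose $\varepsilon>0$ small enough that these probabilities sum to less than one, and send the remaining mass to an absorbing state. A transfer from $i$ to $j$ then has generating function $\varepsilon z^T(\beta+x_iA_{ij})$.

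Port $n+1$ is position zero of a deterministic path with positions $0,\dots,E$, after which the chain is absorbed. Give position $E-l$ loss $\sum_{k=1}^s(-k)^l$, and give all other states loss zero. As features, take $\mathbf 1$, the indicators of the pairs $\{i^+,i^-\}$, and the indicators of all remaining states. With the stated supports, exactly the $x_i$ are unresolved.

A trajectory is on the final path at time $H$ only if it reaches port $n+1$ between times $(D+1)T$ and $H$. This requires exactly $D+1$ transfers, because $D(T+s)<(D+1)T$ and $(D+2)T>H$. A total extra delay $l$ puts it at position $E-l$.

The loss therefore evaluates the extra-delay polynomial at $z=-1,\dots,-s$ and sums the values. Since $\beta$ vanishes at these points,

$$R_H=\varepsilon^{D+1}x_0\Psi(x_1,\dots,x_n).$$

This is constant exactly when $\Psi\equiv0$. An affine rescaling puts the loss in $[0,1]$, and adding unreachable absorbing states ensures $H\le N$. Neither change affects identification, and the construction has polynomial size. □
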